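# Weakly Separable Regression with Overlapping Groups: Asymptotic Normality and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinkse (2001) estimates a weakly separable regression function, with a normal limit, at the rate of a $d_m$–dimensional problem, where $d_m$ is the largest number of arguments of any component. His groups of regressors must be disjoint. I allow them to overlap, provided that each keeps one regressor of its own. The components are strictly monotone with known Hölder smoothness $s>1$, and the regressor density is positive and Hölder continuous around the region of interest. Under a rank condition, which is automatic for disjoint groups, I obtain asymptotic normality and the dimension $d_m$ for every pattern of overlap. Without that condition overlap can be costly. If $q$ regressors are shared and some two groups contain all of them, the minimax rate in the interior supremum norm is $(\log n/n)^{s/(2s+d^*)}$. Here $d^*=\max(d_m,p+q/s)$ and $p$ is the number of arguments of the outer function. In one boundary case, and for pointwise loss, the rate is determined up to logarithmic factors. For other patterns I give upper and lower bounds.

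## 1 Introduction

Suppose that $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$ are observed, and let
$$a(x)=E(Y\mid X=x).$$
If $a$ is only known to have $s$ derivatives, the best rate of estimation is $n^{-s/(2s+d)}$. Separability restrictions replace $d$ by a smaller number. Pointwise limit theory exists for additive models (Linton and Nielsen, 1995; Linton, 1997), for additive models with an unknown link (Horowitz, 2001), and for the weakly separable model
$$a(x)=m\big(x^0,g^1(x^1),\dots,g^D(x^D)\big). \tag{1}$$

Let $d_j=\dim x^j$ and $p=d_0+D$. Theorem 1 of Pinkse (2001) gives asymptotically normal estimators of (1) with the rate of dimension
$$d_m=\max(p,d_1,\dots,d_D).$$
It requires the groups to be disjoint. Pinkse regards this as a limitation and points to the *latent separability* of Blundell and Robin (2000), in which each group has an exclusive good while other goods may enter several groups. The following definition has that feature.

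**Definition 1** *Write $x=(x^0,t,z)\in\mathbb R^{d_0}\times\mathbb R^D\times\mathbb R^{d-p}$, with $D\ge1$ and $p\ge2$. Let $S_1,\dots,S_D$ be known sets, not necessarily disjoint, with union $\{1,\dots,d-p\}$. Put $z^j=(z_i)_{i\in S_j}$ and $x^j=(t_j,z^j)$. Then $a$ is weakly separable with overlap if (1) holds with $m$ increasing in each $g^j$ and each $g^j$ increasing in $t_j$.*

Let $I_i=\{j:i\in S_j\}$. Call $z_i$ *shared* if $|I_i|\ge2$ and *private* otherwise. Let $w\in\mathbb R^q$ collect the shared regressors, and let $q_*=\max_{j\ne j'}|S_j\cap S_{j'}|$, with $q_*=0$ if $D=1$. Define
$$d_*=\max(d_m,\;p+q_*/s),\qquad d^*=\max(d_m,\;1+q,\;p+q/s).$$

Under the smoothness, monotonicity, design and moment conditions of section 3, I prove three results.

1. Under a rank condition on $m$, there is an asymptotically normal estimator with the rate of dimension $d_m$, for every pattern of overlap.
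2. With no rank condition, the rate of dimension $d^*$ is attained uniformly over the model.
3. No estimator does better than dimension $d_*$ uniformly over the model, even at a single point.

The last two dimensions coincide when $q_*=q$. This covers all models with two groups, and all models in which the shared regressors are common to every group.

As an example, take $d_0=0$ and five groups, each with three regressors of its own and the same two shared ones. To obtain disjoint groups one must merge all five, which leaves the full dimension $17$. Here the dimension is $5$ under the rank condition, and the minimax dimension without it is $5+2/s$.

Existing results for composite models that allow overlap concern integrated loss. Horowitz and Mammen (2007) treat nested additive models. Baraud and Birgé (2014), Schmidt-Hieber (2020) and Kohler and Langer (2021) treat general compositions, and for (1) their results give the $L_2$ rate of dimension $d_m$ up to logarithms. They give neither that rate at a point nor a limit distribution. Mammen, Rothe and Schienle (2012) give pointwise expansions with generated regressors, but need a first-stage estimator of the indices. With overlap, marginal integration no longer supplies one.

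The closest work on uniform loss is Juditsky, Lepski and Tsybakov (2009). They study one inner function, with upper bounds for smoothness at most two, and show that uniform rates can be polynomially slower than $L_2$ rates. I borrow from them the displaced bump in the lower bound and the idea of a window whose width in one direction depends on the scale in another. Their bump is not monotone, and a new point here is that overlap produces a similar loss under strict monotonicity. Their selection rule needs commuting weights, which are not available in my construction. I instead combine pairwise estimators by a min–max rule, as in Juditsky and Nemirovski (2020); see also Cai and Low (2004). The main technical step is the construction of the pairwise weights for arbitrary $s>1$.

Section 2 defines the estimators and section 3 states the theorems. Section 4 discusses the components and the remaining gaps. Proofs are in the appendix.

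## 2 Estimation Methods

### 2.1 Two groups and one shared regressor

Consider $a=m\big(g^1(t_1,w),g^2(t_2,w)\big)$. Integrating over $t_2$ yields a function of both $g^1$ and $w$, so it does not reveal the level sets of $g^1$. The effect of $w$ has to be divided between the two indices.

Small changes $\xi_1,\xi_2$ in the indices change $a$ by about $\xi_1\,\partial m/\partial g^1+\xi_2\,\partial m/\partial g^2$. If this linear map is injective, it can be inverted, and the first estimator does so. If $m$ is nearly additive, a function of $w$ can be moved from one index to the other with almost no effect on $a$. The second estimator therefore makes no attempt to recover the indices.

### 2.2 Common ingredients

Let $|\cdot|$ be the maximum norm, $s>1$ and $r=\lceil s\rceil$. The norm $\|\cdot\|_{C^s}$ is the largest of the suprema of the derivatives of order less than $r$ and the $(s-r+1)$–Hölder constants of those of order $r-1$. Only observations in a cube are used, and I rescale it to $\mathcal X=[-1,1]^d$.

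**Definition 2** *Fix $L\ge2^{d+1}$. The class $\mathcal A$ consists of the functions on $\mathcal X$ that satisfy definition 1 with $|g^j|\le2$, with $m$ defined on $[-1,1]^{d_0}\times[-2,2]^D$, and with*
$$\|m\|_{C^s},\ \|g^j\|_{C^s}\le L,\qquad \partial m/\partial g^j\ge1/L,\qquad \partial g^j/\partial t_j\ge1/L .$$

Let $k$ be bounded and supported on $[-1,1]$, with $\int k=1$ and $\int t^ik(t)dt=0$ for $1\le i<r$. Put $k_h(t)=k(t/h)/h$, taking products for vector arguments. Let $\chi$ be the uniform density on $[-\rho,\rho]$, for a small constant $\rho$ chosen below.

Both estimators take a fixed number of steps, each with fresh subsamples of size $n_1$. Let $\beta$ be the Hölder exponent of the density $f$ of $X$, and let $\nu=\beta/(3\beta+d)$. The first subsample gives a histogram $\hat f$ on $\mathcal X$, with bin width of order $n^{-1/(3\beta+d)}$, truncated to $[1/L,L]$. For a pilot estimate $\tilde a$ and a weight function $K$ supported in $\mathcal X$, let
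$$\zeta(K)=K(X)\big(Y-\tilde a(X)\big)/\hat f(X).$$
Split the current subsample into $\lceil C_0\log n\rceil$ equal blocks, with $C_0$ a large constant, and let $\hat\Delta(K)$ be the median of the block means of $\zeta(K)$. This is a median-of-means estimator (see Lugosi and Mendelson, 2019) of $\int K(a-\tilde a)$.

I use three conventions.

- A weight written in other coordinates is multiplied by the Jacobian, so that integrals are unchanged. All Jacobians below are bounded above and away from zero.
- Grids have mesh $1/n$.
- To *fit* a class to values on a grid is to choose, from a fixed countable dense subset, a member whose largest deviation from those values is within $1/n$ of the infimum.

### 2.3 Estimation under a rank condition

The target is $a(0)$. Composing $g^j$ with the inverse of $g^j(\cdot,0)$ gives the normalization
$$g^j(t_j,0)=t_j,\qquad m(x^0,u)=a(x^0,u,0). \tag{2}$$
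Write $v=(x^0,u)$ and $c_j=\partial m/\partial u_j$, and let $v_{-j}$ be $v$ without $u_j$.

Let $M=\lceil s/(\nu(s-1))\rceil$. Choose $\rho<1/4$ so small that, for every member of $\mathcal A$, the normalized $g^j$ is defined and satisfies $|g^j-t_j|\le1/(32M)$ when $|t_j|\le7/8$ and $|z|\le2\rho$. For $0\le l\le M$ put
$$b_l=\tfrac34-\tfrac l{8M},\qquad \mathcal X_l=[-b_l,b_l]^p\times\{|z|\le(2-l/M)\rho\}.$$

Take a pilot $\tilde a\in\mathcal A$ with normalized components $\tilde m,\tilde g^j$ and derivatives $\tilde c_j$. Use the coordinates $(v,z)$ with $u_j=\tilde g^j(x^j)$. For a cube $B=[-b,b]^p$ define
$$\tilde T_i:L_2[-b,b]^{I_i}\to L_2(B),\qquad \tilde T_i\xi=\sum_{j\in I_i}\tilde c_j(v)\xi_j(u_j).$$

For a point $x_*$ with coordinates $(v_*,z_*)$, write $k_*=k_h(v-v_*)$, $\bar k_i=k_h(z_i-z_{*i})$ and $\chi_i=\chi(z_i)$. Let $e_j(u_j)=\int k_*\tilde c_j\,dv_{-j}$. For $i\in S_j$, regard $e_j$ as an element of $L_2[-b,b]^{I_i}$ whose other components vanish, and put
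$$\phi_{ij}=\tilde T_i(\tilde T_i^*\tilde T_i)^{-1}e_j,\qquad
\psi_{ij}=(\bar k_i-\chi_i)\prod_{i'\in S_j,\;i'<i}\bar k_{i'}\prod_{\text{remaining }i'\neq i}\chi_{i'} .$$
The weight is
$$K_{x_*}=k_*\prod_i\chi_i+\sum_{j=1}^D\sum_{i\in S_j}\phi_{ij}(v)\psi_{ij}(z), \tag{3}$$
or zero if an inverse does not exist.

With $n_1=\lfloor n/\log n\rfloor$ and $h_1=n^{-1/(2s+d_m)}$, the steps are as follows.

- *Step 0.* At each grid point of $\mathcal X_0$ compute $\hat\Delta(K)$, with pilot zero and $K$ the uniform density on a cube of side $n^{-\nu}$ around that point. Fit $\mathcal A$ to obtain $\tilde a_0$.
- *Steps $l=1,\dots,M$.* Use the pilot $\tilde a_{l-1}$, $b=(b_{l-1}+b_l)/2$ and bandwidth $h_1$. Fit $\mathcal A$ to the values $\tilde a_{l-1}(x_*)+\hat\Delta(K_{x_*})$ on the grid of $\mathcal X_l$ to obtain $\tilde a_l$.
- *Step $M+1$.* Use the pilot $\tilde a_M$, $b=1/2$, $x_*=0$ and a bandwidth $h$. With bars denoting means over all unused observations, set
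$$\hat a_R=\tilde a_M(0)+\overline{\zeta(K_0)},\qquad \hat{\mathcal V}=h^{d_m}\,\overline{\zeta(K_0)^2}.$$

### 2.4 General Case

Fix a large constant $L_1$. A *chart* is a map $P=\big(P_1(\theta_1,w),\dots,P_p(\theta_p,w)\big)$ whose components are polynomials of degree less than $r$, with coefficients bounded by $L_1$ and $\partial P_j/\partial\theta_j(0)\ge1/L_1$. It is a guess at the Taylor expansion of the indices. For any two charts and a small bandwidth $\delta$, lemma 6 constructs a weight $K_{P,P'}(\theta,w)$ whose bias is $O(\delta^s)$ if *either* guess is right.

For this estimator let $M=\lceil1/\nu\rceil$, $n_1=\lfloor n/(2M+1)\rfloor$ and $b_l=1-l/(2M)$. Put
$$\epsilon_n=\Big(\frac{(\log n)^\iota}{n}\Big)^{s/(2s+d^*)},\qquad
\iota=\begin{cases}3+2q/s,& \text{if }1+q=p+q/s=d^*,\\ 1,&\text{otherwise.}\end{cases}$$
Start from $\tilde a_0=0$. Step $l=1,\dots,M$ uses the pilot $\tilde a_{l-1}$, $b=(b_{l-1}+b_l)/2$, and $\delta=\delta_l$, where $\delta_l^s=\max(\epsilon_n,n^{-l\nu/2})$. Write $\hat\mu(K)=\int K\tilde a_{l-1}+\hat\Delta(K)$. The step has two parts, with separate subsamples.

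(a) The marginal integral $G_j(x^j)=\int_{|x^{-j}|\le1/2}a\,dx^{-j}$ satisfies $\|G_j\|_{C^s}\le L_2$ and $\partial G_j/\partial t_j\ge L^{-2}$, for a constant $L_2$. At the grid points $x_*^j\in[-b,b]^{d_j}$ compute
$$\hat\mu\big(k_\delta(x^j-x_*^j)I(|x^{-j}|\le1/2)\big).$$
Fit the class of functions with those two properties to obtain $\hat G_j$.

(b) Around each grid point $x_*\in[-b_l,b_l]^d$ use the coordinates $(\theta,z-z_*)$, where
$$\theta=\big(x^0-x^0_*,\ \hat G_1(x^1)-\hat G_1(x_*^1),\dots,\hat G_D(x^D)-\hat G_D(x^D_*)\big).$$
Choose the constant $\rho$ so that every $|(\theta,z-z_*)|\le\rho$ corresponds to a point of $[-b,b]^d$. Set
$$\tilde a_l(x_*)=\min_P\max_{P'}\ \hat\mu\Big(K_{P,P'}(\theta,w-w_*)\prod_{z_i\text{ private}}\chi(z_i-z_{*i})\Big), \tag{4}$$
where $P,P'$ range over the charts with coefficients in $\delta\mathbb Z$. Truncate to $[-L,L]$ and extend from the nearest grid point.

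The estimator is $\hat a_U=\tilde a_M$.

## 3 Main Results

**Assumption A** *The restriction of $a$ to $\mathcal X$ belongs to $\mathcal A$.*

**Assumption B** *The observations are i.i.d. On $\mathcal X$, $X$ has a density with $1/L\le f\le L$ and $|f(x)-f(x')|\le L|x-x'|^\beta$ for some $\beta\in(0,1]$. Also $\sigma^2(x)=V(Y\mid X=x)\le L$ on $\mathcal X$.*

The estimators use $s$, $L$ and $\beta$. The distribution of $X$ outside $\mathcal X$ is unrestricted. No relation between $s$ and $d$ is imposed, whereas Pinkse's bandwidth conditions require the smoothness of both $a$ and $f$ to grow with $d$.

**Assumption C** *For each $i$, if functions $\xi_j\in L_2[-\frac12,\frac12]$, $j\in I_i$, satisfy*
$$\sum_{j\in I_i}\xi_j(t_j)\frac{\partial a}{\partial t_j}(x^0,t,0)=0\quad\text{a.e. on }[-\tfrac12,\tfrac12]^p,$$
*then they all vanish a.e.*

This is the rank condition. It is automatic for private regressors, and hence for disjoint groups. If $I_i=\{j,j'\}$, it fails exactly when the marginal rate of substitution $c_j/c_{j'}$ is a function of $u_j$ times a function of $u_{j'}$ on that cube, as in a generalized additive model.

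**Assumption D** *On $\mathcal X$, $\sigma^2$ is continuous and positive, and $E(|Y|^{2+\varsigma}\mid X)$ is bounded for some $\varsigma\in(0,2]$. Further, $nh^{d_m}\to\infty$ and $nh^{2s+d_m}=O(1)$.*

Under (2), regard $\omega=\sigma^2f^{-1}\prod_j\partial g^j/\partial t_j$ as a function of $(v,z)$ with $u_j=g^j(x^j)$. Let $\kappa=\int k^2$ and
$$\mathcal V^0=\int\omega(0,z)\prod_i\chi_i^2\,dz,\qquad
\mathcal V^j=\frac{c_j(0)^2}{\big(\int c_j^2\,dv_{-j}\big)^2}\int c_j^2\,\omega\prod_{i\notin S_j}\chi_i^2\;dv_{-j}\,dz^{-j}.$$
In $\mathcal V^j$ the integrands are evaluated at $u_j=0$, $z^j=0$, and $v_{-j}$ ranges over $[-\frac12,\frac12]^{p-1}$.

**Theorem 1** *Under assumptions A–D, for any sets $S_1,\dots,S_D$, there are random variables $\mathcal B_n=O_p(h^s)$ such that*
$$\sqrt{nh^{d_m}}\,\big(\hat a_R-a(0)-\mathcal B_n\big)\xrightarrow{\mathcal L}N(0,\mathcal V),$$
*where*
$$\mathcal V=\kappa^{d_m}\Big(I(p=d_m)\mathcal V^0+\sum_{j=1}^DI(d_j=d_m)\mathcal V^j\Big)>0 .$$
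*Moreover, $\hat{\mathcal V}\to\mathcal V$ in probability.*

The choice $h=h_1$ gives the rate $n^{-s/(2s+d_m)}$. If $h=o(h_1)$, then $\mathcal B_n$ can be omitted and the usual normal confidence intervals are asymptotically valid. Like Pinkse's theorem, theorem 1 concerns a fixed $a$. The next two results concern the whole class and do not use assumptions C and D.

**Theorem 2** *There is a constant $C$ such that, for all large $n$ and every distribution satisfying assumptions A and B,*
$$E\sup_{|x|\le1/2}|\hat a_U(x)-a(x)|\le C\epsilon_n .$$

**Theorem 3** *Let $X$ have a fixed density, supported on $\mathcal X$, that satisfies assumption B. Let $Y-a(X)$ be standard normal and independent of $X$. For some $c>0$, all large $n$ and every estimator $\hat a$,*
$$\sup_{a\in\mathcal A}E\sup_{|x|\le1/2}|\hat a(x)-a(x)|\ge c\Big(\frac{\log n}n\Big)^{s/(2s+d_*)},\qquad
\sup_{a\in\mathcal A}E|\hat a(0)-a(0)|\ge c\,n^{-s/(2s+d_*)} .$$

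If $q_*=q$, some group contains all shared regressors, so $1+q\le d_m$ and
$$d_*=d^*=\max(d_m,\;p+q/s).$$
The bounds for uniform loss then agree up to constants, except when $1+q=p+q/s=d_m$. In that case, and for pointwise loss, they agree up to a power of $\log n$.

Whenever $p+q_*/s>d_m$, no estimator attains the rate of theorem 1 uniformly over $\mathcal A$. Pointwise estimation is then polynomially harder than estimation in $L_2$.

## 4 Further Issues

### 4.1 Separate estimation of $m$ and $g^1,\dots,g^D$

Horowitz and Mammen (2007, section 4) remark that rates for the components are hard to establish when a regressor appears twice. In the present model, under assumptions A–C, lemma 2 and (8) below provide them. The normalized components of $\tilde a_M$ in section 2.3 estimate $m$ and the $g^j$, uniformly near the origin, with error $O_p(n^{-s/(2s+d_m)}\log n)$.

### 4.2 Limitations

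When $q_*<q$, the dimensions $d_*$ and $d^*$ can differ, and I have not determined the minimax exponent in that case.

The assumptions of theorem 1 are not weaker than Pinkse's in every respect. I need a positive density around the point, known bounds, and a conditional moment condition. At the rate-optimal bandwidth I bound the bias without deriving its limit.

No efficiency is claimed for $\mathcal V$. Both estimators are designed to establish what is attainable, and I make no claim about their computational cost or small-sample performance.

## 5 Conclusions

When each group has an exclusive regressor and a rank condition holds, Pinkse's dimension reduction and normal limit extend to overlapping groups. Without the rank condition, and when two groups contain all the shared regressors, each shared regressor adds exactly $1/s$ to the effective dimension of the outer function.

## 6 References Cited

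von Bahr, B. and C.-G. Esseen (1965), "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," Annals of Mathematical Statistics 36, 299–303.

Baraud, Y. and L. Birgé (2014), "Estimating composite functions by model selection," Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 50, 285–314.

Blundell, R. and J.-M. Robin (2000), "Latent separability: grouping goods without weak separability," Econometrica 68, 53–84.

Cai, T.T. and M.G. Low (2004), "Minimax estimation of linear functionals over nonconvex parameter spaces," Annals of Statistics 32, 552–576.

Hall, P. (1954), "Finiteness conditions for soluble groups," Proceedings of the London Mathematical Society (3) 4, 419–436.

Hörmander, L. (1976), "The boundary problems of physical geodesy," Archive for Rational Mechanics and Analysis 62, 1–52.

Horowitz, J.L. (2001), "Nonparametric estimation of a generalized additive model with an unknown link function," Econometrica 69, 499–513.

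Horowitz, J.L. and E. Mammen (2007), "Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions," Annals of Statistics 35, 2589–2619.

Juditsky, A.B., O.V. Lepski and A.B. Tsybakov (2009), "Nonparametric estimation of composite functions," Annals of Statistics 37, 1360–1404.

Juditsky, A. and A. Nemirovski (2020), "Near-optimal recovery of linear and $N$-convex functions on unions of convex sets," Information and Inference 9, 423–453.

Kohler, M. and S. Langer (2021), "On the rate of convergence of fully connected deep neural network regression estimates," Annals of Statistics 49, 2231–2249.

Linton, O.B. (1997), "Efficient estimation of additive nonparametric regression models," Biometrika 84, 469–473.

Linton, O.B. and J.P. Nielsen (1995), "A kernel method of estimating structured nonparametric regression based on marginal integration," Biometrika 82, 93–100.

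Lugosi, G. and S. Mendelson (2019), "Mean estimation and regression under heavy-tailed distributions: a survey," Foundations of Computational Mathematics 19, 1145–1190.

Mammen, E., C. Rothe and M. Schienle (2012), "Nonparametric regression with nonparametrically generated covariates," Annals of Statistics 40, 1132–1170.

Pinkse, J. (2001), "Nonparametric regression estimation using weak separability," working paper.

Resco, R., L.W. Small and J.T. Stafford (1982), "Krull and global dimensions of semiprime Noetherian PI-rings," Transactions of the American Mathematical Society 274, 285–295.

Schmidt-Hieber, J. (2020), "Nonparametric regression using deep neural networks with ReLU activation function," Annals of Statistics 48, 1875–1897.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer (New York).

## A Proofs

Constants $c,C$ may change from line to line. In A.2–A.4 they may depend on the fixed distribution of $(X,Y)$. Elsewhere they are uniform over the model.

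### A.1 Some technical lemmas

I use the following standard facts about $C^s$, $s>1$, on boxes of fixed size (see e.g. Hörmander, 1976, appendix A).

- **(H1)** Bounds in $C^s$ are preserved, up to constants, under products, composition, extension to the whole space, and inversion in one variable whose derivative is bounded away from zero.
- **(H2)** $\|\varphi\|_{C^s}$ is bounded by a multiple of $\|\varphi\|_\infty$ plus the highest-order Hölder constant. Also $\|\nabla\varphi\|_\infty\le C\|\varphi\|_\infty^{1-1/s}\|\varphi\|_{C^s}^{1/s}$.
- **(H3)** $\|\varphi_1\varphi_2\|_{C^s}\le C(\|\varphi_1\|_\infty\|\varphi_2\|_{C^s}+\|\varphi_2\|_\infty\|\varphi_1\|_{C^s})$.
- **(H4)** An $r$–th difference of $\varphi$ with step $\eta$, and the error of smoothing $\varphi$ with $k_\eta$, are at most $C\eta^s\|\varphi\|_{C^s}$.

**Lemma 1** *Let assumptions A and B hold and let $n_1\ge n/(2\log n)$. Let a pilot with $|\tilde a|\le L$ and at most $n^{C_1}$ weights be determined by earlier subsamples, and let $C_0\ge8(C_1+1)$. With probability $1-O(1/n)$, $\|\hat f-f\|_\infty\le Cn^{-\nu}$ and all these weights satisfy*
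$$\Big|\hat\Delta(K)-\int K(a-\tilde a)\Big|\le C\|K\|_2\sqrt{\frac{\log n}{n_1}}+Cn^{-\nu}\|K\|_1\sup_{\operatorname{supp}K}|a-\tilde a| .$$

**Proof:** The histogram has bias $O(n^{-\nu})$. By Bernstein's inequality its stochastic error is $O(n^{-3\nu/2}\log n)$ in all bins, with the stated probability.

Given the earlier subsamples, $E\zeta(K)=\int K(a-\tilde a)f/\hat f$ and $E\zeta(K)^2\le C\|K\|_2^2$. By Chebyshev's inequality, each block mean is within $C\|K\|_2\sqrt{\log n/n_1}$ of $E\zeta(K)$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $n^{-C_0/8}$. Sum over the weights. □

### A.2 Generated Regressors

Fix a step $l\in\{1,\dots,M+1\}$ of section 2.3, with cube $B$ and pilot $\tilde a$, and suppose that $|\tilde a-a|\le\varepsilon$ on $\mathcal X_{l-1}$. Work in the pilot's coordinates, with $v\in B$ and $z$ ranging as in $\mathcal X_{l-1}$. Put
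$$\xi_j(u_j,z^j)=g^j-\tilde g^j .$$
Then $\xi_j$ is bounded in $C^s$ and vanishes at $z^j=0$. In these coordinates $a=m(x^0,u+\xi)$ and $\tilde a=\tilde m(v)$. By the choice of $\rho$, both $t$ and $u+\xi$ lie in $[-b_{l-1},b_{l-1}]^D$.

**Lemma 2** *Let assumptions A and C hold and let $\varepsilon>0$ be small enough. Then $\|(\tilde T_i^*\tilde T_i)^{-1}\|\le C$, $|\xi_j|\le C\varepsilon$, and, uniformly,*
$$a-\tilde a=(m-\tilde m)(v)+\sum_j\tilde c_j(v)\xi_j(u_j,z^j)+O(\varepsilon^{2-1/s}). \tag{5}$$

**Proof:** Define $T_i$ like $\tilde T_i$, with $c_j$ in place of $\tilde c_j$. By assumption C, all components of an element of its null space vanish on $[-\frac12,\frac12]$. Restricting all but one of the $u_j$ to that interval and using $c_j>0$ shows that they vanish on $[-b,b]$. So $T_i$ is injective.

Now $T_i^*T_i=\Omega+\mathsf H$, where $\Omega$ multiplies the $j$–th component by $\Omega_j(u_j)=\int c_j^2dv_{-j}\ge c$, and $\mathsf H$ is an integral operator with bounded kernel. Since $\mathsf H$ is compact, the Fredholm alternative shows that $T_i^*T_i$ is invertible. Thus $T_i$ is bounded below, and it remains so after a small uniform change in its coefficients. By (2), $|m-\tilde m|\le\varepsilon$ on $B$, so (H2) gives $|c_j-\tilde c_j|\le C\varepsilon^{1-1/s}$. This proves the first claim.

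Next,
$$(a-\tilde a)-(m-\tilde m)(v)=m(x^0,u+\xi)-m(x^0,u)=\sum_j\bar c_j\xi_j , \tag{6}$$
where $\bar c_j$ is the mean of $c_j$ along the segment from $u$ to $u+\xi$. The left side is at most $2\varepsilon$ in absolute value. Also $c\le\bar c_j\le C$ and $|\bar c_j-c_j|\le C\|\xi(\cdot,z)\|_\infty^{\min(s-1,1)}$.

I show by induction on $i$ that $\|\xi(\cdot,z)\|_\infty\le C\varepsilon$ whenever the coordinates of $z$ after the $i$–th are zero. For $i=0$ this is trivial. Assume it for $i-1$ and move $z_i$ away from zero. The $\xi_j$ with $j\notin I_i$ do not change, so (6) gives
$$\Big|\sum_{j\in I_i}\bar c_j\xi_j\Big|\le C\varepsilon\quad\text{on }B.$$
There is a constant $\vartheta>0$ such that the operator with coefficients $\bar c_j$ is uniformly bounded below whenever $\|\xi(\cdot,z)\|_\infty\le\vartheta$. In that case $\|\xi_j(\cdot,z^j)\|_2\le C\varepsilon$ for $j\in I_i$. Integrating the sum over $v_{-j}$ then gives
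$$|\xi_j(u_j,z^j)|\le C\varepsilon+C\sum_{j'\in I_i\setminus\{j\}}\|\xi_{j'}\|_1\le C\varepsilon .$$
Hence the continuous function $z_i\mapsto\|\xi(\cdot,z)\|_\infty$ takes no value in $(C\varepsilon,\vartheta]$. It starts at or below $C\varepsilon<\vartheta$, so it stays there. This completes the induction.

Finally, $1-1/s\le\min(s-1,1)$, so $|\bar c_j-\tilde c_j|\le C\varepsilon^{1-1/s}$, and (6) gives (5). □

### A.3 Bias

**Lemma 3** *In the setting of lemma 2, let $x_*$ be an evaluation point of the step and let $h$ be small. With $\tilde\Omega_j=\int\tilde c_j^2dv_{-j}$,*
$$\|\phi_{ij}-\tilde c_je_j/\tilde\Omega_j\|_\infty\le C,\qquad \|K_{x_*}\|_1\le C,\qquad \|K_{x_*}\|_\infty\le Ch^{-d_m}, \tag{7}$$
*and*
$$\Big|\int K_{x_*}(a-\tilde a)-(a-\tilde a)(x_*)\Big|\le C\big(h^s+\varepsilon^{2-1/s}\big).$$

**Proof:** Note that $|e_j|\le C|k_h(u_j-u_{*j})|$. Write $\tilde T_i^*\tilde T_i=\tilde\Omega+\tilde{\mathsf H}$ as above, and $(\tilde T_i^*\tilde T_i)^{-1}e_j=\tilde\Omega^{-1}e_j+e'$. Then
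$$(\tilde\Omega+\tilde{\mathsf H})e'=-\tilde{\mathsf H}\tilde\Omega^{-1}e_j .$$
The right side is uniformly bounded because $\|e_j\|_1\le C$. So $\|e'\|_2\le C$, and the same equation then gives $\|e'\|_\infty\le C$. This is the first bound in (7). The other two follow, since $\|\psi_{ij}\|_1\le C$ and $\|\psi_{ij}\|_\infty\le Ch^{1-d_j}$.

Let $\Lambda(v,z)$ be the right side of (5) without its remainder. Each $\psi_{ij}$ integrates to zero over $z_i$. So $\phi_{ij}\psi_{ij}$ annihilates $m-\tilde m$ and every $\tilde c_{j'}\xi_{j'}$ with $j'\notin I_i$. For $j'\in I_i$, the identity $\tilde T_i^*\phi_{ij}=e_j$ gives, at every $z$,
$$\int\phi_{ij}\tilde c_{j'}\xi_{j'}\,dv=I(j'=j)\int k_*\tilde c_j\xi_j\,dv .$$
Moreover, the sum over $i$ telescopes:
$$\sum_{i\in S_j}\psi_{ij}=\Big(\prod_{i\in S_j}\bar k_i-\prod_{i\in S_j}\chi_i\Big)\prod_{i\notin S_j}\chi_i .$$
Adding the first term of (3) and applying (H4) to $\xi_j(u_j,\cdot)$,
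$$\int K_{x_*}\Lambda=\int k_*\Big(m-\tilde m+\sum_j\tilde c_j\int\xi_j\prod_{i\in S_j}\bar k_i\,dz^j\Big)dv=\int k_*(v)\Lambda(v,z_*)\,dv+O(h^s).$$
By (5) and (7), replacing $\Lambda$ by $a-\tilde a$ on both sides costs $O(\varepsilon^{2-1/s})$. Since $(a-\tilde a)(\cdot,z_*)$ is bounded in $C^s$, (H4) finishes the proof. □

### A.4 Proof of Theorem 1

*Pilots.* Work on the event on which lemma 1 holds in steps $0,\dots,M$. Its probability tends to one. Let $\varepsilon_l=\sup_{\mathcal X_l}|\tilde a_l-a|$. Members of $\mathcal A$ are uniformly Lipschitz, so fitting at most doubles the error on the grid and adds $O(1/n)$.

Since $\nu\le1/(d+3)$, lemma 1 gives $\varepsilon_0\le Cn^{-\nu}$. As long as $\varepsilon_{l-1}\le Cn^{-\nu}$, lemmas 1 and 3 give
$$\varepsilon_l\le C\big(h_1^s\log n+\varepsilon_{l-1}^{2-1/s}+n^{-\nu}\varepsilon_{l-1}\big)\le C\big(h_1^s\log n+n^{-\nu(1-1/s)}\varepsilon_{l-1}\big),$$
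which is again at most $Cn^{-\nu}$. By the choice of $M$,
$$\varepsilon_M\le Ch_1^s\log n. \tag{8}$$
Condition on the pilot subsamples from now on. All bounds are uniform on the event above.

*Mean.* Write $\zeta=\zeta(K_0)$. By lemma 3,
$$|\tilde a_M(0)+E\zeta-a(0)|\le Ch^s+C\big(\varepsilon_M^{2-1/s}+n^{-\nu}\varepsilon_M\big).$$
The second term is $o(h_1^s)=o\big((nh^{d_m})^{-1/2}\big)$. Let $\mathcal B_n$ be this conditional bias truncated to $[-Ch^s,Ch^s]$.

*Variance.* By lemma 2 and (H2), $\xi\to0$ in $C^1$ and $\tilde c_j\to c_j$ uniformly. Also $\hat f\to f$ uniformly. A change of variables therefore gives
$$h^{d_m}V(\zeta)=h^{d_m}\int K_0^2\,\omega\,dv\,dz+o(1).$$
Define
$$K^0=k_*\prod_i\chi_i,\qquad K^j=\frac{\tilde c_je_j}{\tilde\Omega_j}\prod_{i\in S_j}\bar k_i\prod_{i\notin S_j}\chi_i\quad(S_j\ne\emptyset).$$
Expanding (3) and using (7), $\|K_0-K^0-\sum_jK^j\|_2^2=O(h^{1-d_m})$. The cross products satisfy $\int|K^0K^j|=O(h^{-1})$ and $\int|K^jK^{j'}|=O(h^{-|S_j\cap S_{j'}|})$ for $j\ne j'$. Both are $O(h^{1-d_m})$.

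Since $e_j=k_h(u_j)\big(c_j(0)+o(1)\big)$, continuity gives
$$h^p\int(K^0)^2\omega\to\kappa^p\mathcal V^0,\qquad h^{d_j}\int(K^j)^2\omega\to\kappa^{d_j}\mathcal V^j .$$
Hence $h^{d_m}V(\zeta)$ and $h^{d_m}E\zeta^2$ both converge to $\mathcal V$.

*Limit.* By (7), $E|\zeta|^{2+\varsigma}\le Ch^{-d_m(1+\varsigma)}$. The last subsample has size $n(1-o(1))$, so the Lyapunov ratio is $O\big((nh^{d_m})^{-\varsigma/2}\big)\to0$. This proves the normal limit conditionally, and hence unconditionally.

For independent centered summands, the von Bahr–Esseen (1965) inequality bounds the $(1+\varsigma/2)$–th absolute moment of the sum by twice the sum of those moments. It gives
$$E|\hat{\mathcal V}-h^{d_m}E\zeta^2|^{1+\varsigma/2}=O\big((nh^{d_m})^{-\varsigma/2}\big),$$
so $\hat{\mathcal V}$ is consistent. □

### A.5 Lemmas for Theorem 2

Call a function $F$ on $\{|(\theta,w)|\le\rho\}$ *$\delta$–adapted* to the chart $P$ if
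$$F=m\big(\gamma_1(\theta_1,w),\dots,\gamma_p(\theta_p,w)\big),$$
where $\|m\|_{C^s(\mathbb R^p)}\le L_1$, $\|\gamma_j\|_{C^s}\le L_1$ and
$$|\gamma_j-P_j|\le L_1\big(|(\theta,w)|^s+\delta\big). \tag{9}$$
Until lemma 6, assume $q\ge1$.

To smooth in $w$, I need one operator that is an $r$–th difference along the level sets of $P$ and also along those of $P'$. Movements along the two families do not commute, but their iterated commutators are small. This leads to a question about nilpotent groups.

Let $\Gamma$ be the free group on two letters $\alpha,\alpha'$, with lower central series $\Gamma_1=\Gamma$, $\Gamma_{i+1}=[\Gamma,\Gamma_i]$. The *degree* of a word is the sum of its exponents. Let $N=\lceil s^2\rceil$. The next proof adapts the standard argument that monic polynomials over a Noetherian ring form an Ore set (see Resco, Small and Stafford, 1982).

**Lemma 4** *There are finite real linear combinations of words $Q,U,U'$, depending only on $s$, such that all words in $Q$ have positive degree and, in the group algebra $\mathfrak A=\mathbb R[\Gamma/\Gamma_{N+1}]$,*
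$$1-Q=U(1-\alpha)^r=U'(1-\alpha')^r .$$

**Proof:** The elements of degree zero form a subgroup of the finitely generated nilpotent group $\Gamma/\Gamma_{N+1}$. This subgroup is therefore finitely generated and nilpotent. The group algebra of such a group is Noetherian (Hall, 1954). Call it $\mathfrak R$.

We have $\mathfrak A=\bigoplus_{i\in\mathbb Z}\mathfrak R\alpha^i$. Every Laurent polynomial in $\alpha$ is congruent modulo $(1-\alpha)^r$ to a polynomial of degree less than $r$. So $1,\dots,\alpha^{r-1}$ generate $\mathfrak A/\mathfrak A(1-\alpha)^r$ as a left $\mathfrak R$–module. The same holds for $\alpha'$. Hence
$$\mathfrak A/\mathfrak A(1-\alpha)^r\ \oplus\ \mathfrak A/\mathfrak A(1-\alpha')^r$$
is a Noetherian $\mathfrak R$–module.

Let $\mathbf 1=(1,1)$. The increasing submodules $\sum_{i=0}^J\mathfrak R\alpha^{-i}\mathbf 1$ stabilize. So for some $J\ge1$ and $\varrho_i\in\mathfrak R$,
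$$\alpha^{-J}\mathbf 1=\sum_{i=0}^{J-1}\varrho_i\alpha^{-i}\mathbf 1 .$$
Put $Q=\sum_{i<J}\alpha^J\varrho_i\alpha^{-i}$. Its words have degrees $J-i\ge1$, and $(1-Q)\mathbf 1=0$, which is the claim. □

Given charts $P,P'$ and a small $y\in\mathbb R^q$, let words act on points from the right. The letter $\alpha^{\pm1}$ sends $(\theta,w)$ to the nearby point $(\theta',w\pm y)$ with the same value of $P$. The letter $\alpha'$ acts likewise with $P'$. For a word $\pi$, put $(\pi F)(\theta,w)=F\big((\theta,w)\pi\big)$, and extend linearly.

Only finitely many words are needed. By the implicit function theorem, their maps are defined and smooth for $(\theta,w,y)$ in a fixed neighborhood of zero, with derivatives bounded uniformly in $P,P'$. Each has the following properties.

- It is the identity at $y=0$.
- It adds $y\deg\pi$ to $w$.
- The new $\theta_j$ depends on $\theta$ only through $\theta_j$, with derivative in $[\frac12,2]$.

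Fix the direction of $y$ and let $\tau=|y|$. Consider two smooth families of maps $\mathrm{id}+\tau^iA_1$ and $\mathrm{id}+\tau^{i'}A_2$. Their two compositions differ by
$$\tau^i\big(A_1\circ(\mathrm{id}+\tau^{i'}A_2)-A_1\big)-\tau^{i'}\big(A_2\circ(\mathrm{id}+\tau^iA_1)-A_2\big),$$
which is $\tau^{i+i'}$ times a smooth map. The form $\mathrm{id}+\tau^iA$ is also preserved by composition and inversion. By induction, a fixed word in $\Gamma_i$ moves points by $O(|y|^i)$.

By lemma 4, $1-Q-U(1-\alpha)^r$ is a finite combination of differences of words that agree modulo $\Gamma_{N+1}$. Adapted functions are Lipschitz, so near the origin
$$|(1-Q)F-U(1-\alpha)^rF|\le C|y|^{N+1}, \tag{10}$$
and similarly with $U',\alpha'$.

Let $\mathcal N$ be the span of the products $\prod_j\varphi_j(\theta_j)$ of continuous functions in which all factors but at most one are polynomials of degree less than $r$.

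**Lemma 5** *There is a constant $\ell_*>0$ with the following property. Let $F$ be $\delta$–adapted to $P$, let $\delta\le\ell\le\ell_*$ and $0<|y|^s\le\ell$, and let $\pi$ be a word of $U$. On $|\theta|\le2\ell$, the function $H(\theta)=\big(\pi(1-\alpha)^rF\big)(\theta,0)$ satisfies*
$$\|H\|_\infty\le C|y|^s,\qquad \inf_{H_0\in\mathcal N}\|H-H_0\|_\infty\le C\ell^{s-1}|y|^s .$$

**Proof:** Starting from $(\theta,0)\pi$, move $w$ by $\tau y/|y|$ while holding $P$ fixed. Let $\bar\gamma_j(\theta_j,\tau)$ be the value of $\gamma_j$ at the resulting point. It is bounded in $C^s$ on a fixed neighborhood of zero. Up to sign, $H(\theta)$ is the $r$–th difference of $\tau\mapsto m(\bar\gamma(\theta,\tau))$ at zero with step $|y|$. So (H4) gives the first bound.

Let $\lambda=\ell^{1/s}$. For $|\theta|\le2\ell$ and $|\tau|\le r\lambda$, the points just described lie within $C\lambda$ of the origin. There $|\gamma-P|\le C\ell$ by (9). The value of $P$ is constant in $\tau$ and Lipschitz in $\theta$. Hence
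$$|\bar\gamma(\theta,\tau)-\bar\gamma(0,0)|\le C\ell .$$
Write $m=m_0+m_1$, where $m_0$ is the Taylor polynomial of degree $r-1$ at $\bar\gamma(0,0)$. I treat the two parts separately.

*The remainder $m_1$.* For fixed $\theta$, the function
$$\tau'\mapsto\ell^{-1}\big(\bar\gamma(\theta,\lambda\tau')-\bar\gamma(0,0)\big),\qquad|\tau'|\le r,$$
is bounded, and its highest-order Hölder constant is at most $C\lambda^s/\ell=C$. By (H2) it is bounded in $C^s$. The function $\ell^{-s}m_1(\bar\gamma(0,0)+\ell\,\cdot)$ is bounded in $C^s$ on bounded sets. By (H1), their composition $\tau'\mapsto\ell^{-s}m_1(\bar\gamma(\theta,\lambda\tau'))$ is bounded in $C^s$. By (H4), the contribution of $m_1$ to $H$ is at most
$$C\ell^s(|y|/\lambda)^s=C\ell^{s-1}|y|^s .$$

*The polynomial $m_0$.* The function $m_0(\bar\gamma)$ is a sum of boundedly many products $\prod_j\varphi_j(\theta_j,\tau)$, with factors bounded in $C^s$. Let $\varphi_j^0(\cdot,\tau)$ be the polynomial that interpolates $\varphi_j(\cdot,\tau)$ at $r$ equally spaced points of $[-2\ell,2\ell]$, and let $\varphi_j^1=\varphi_j-\varphi_j^0$.

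On this interval the interpolation weights are bounded, and they reproduce polynomials of degree less than $r$. So $|\varphi_j^1|\le C\ell^s$. Also, for each $\theta_j$, both parts are bounded in $C^s$ as functions of $\tau$ on a fixed interval.

Expand $\prod_j(\varphi_j^0+\varphi_j^1)$. Terms with at most one factor $\varphi_j^1$ lie in $\mathcal N$ for every $\tau$, and so do their differences in $\tau$. By (H3), the other terms have $C^s$ norm $O(\ell^s)$ in $\tau$. They contribute $O(\ell^s|y|^s)$ to $H$. □

**Lemma 6** *For small $\delta$ and any charts $P,P'$, there is a weight $K=K_{P,P'}$, supported in $\{|(\theta,w)|\le\rho\}$, such that*
$$\Big|\int KF-F(0)\Big|\le C\delta^s$$
*for every $F$ that is $\delta$–adapted to $P$ or to $P'$. Moreover,*
$$\|K\|_1\le C\log(1/\delta),\qquad \|K\|_2^2\le C\delta^{-\max(1+q,\;p+q/s)},$$
*where the last bound is multiplied by $\log^{2+2q/s}(1/\delta)$ if $1+q=p+q/s$.*

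**Proof:** If $q=0$, take $K=k_\delta(\theta)$. Now let $q\ge1$.

*Construction.* For $\ell\ge\delta$ define
$$R_\ell(\theta)=k_\ell(\theta)+\sum_{j=1}^p\big(k_\delta(\theta_j)-k_\ell(\theta_j)\big)\prod_{j'\ne j}k_\ell(\theta_{j'}).$$
If all factors other than $\varphi_j$ are polynomials of degree less than $r$, then
$$\int R_\ell\prod_{j'}\varphi_{j'}=\Big(\int k_\delta\varphi_j\Big)\prod_{j'\ne j}\varphi_{j'}(0),$$
which does not depend on $\ell$.

Let $\ell_i=2^i\delta$, and let $J$ be the largest index with $\ell_J\le\ell_*$. Put $W_i=R_{\ell_i}-R_{\ell_{i+1}}$ for $i<J$ and $W_J=R_{\ell_J}$. Then $W_i$ annihilates $\mathcal N$ for $i<J$, and
$$\sum_{i=0}^JW_i=k_\delta,\qquad\|W_i\|_1\le C,\qquad\|W_i\|_2^2\le C\delta^{-1}\ell_i^{1-p}.$$
Set
$$\varpi_i=\big(1+\min(i,J-i)\big)^{-2},\qquad\eta_i^s=\varpi_i\delta^s\ell_i^{1-s}\le\delta .$$
Let $E_i$ denote the average over $y$ uniform on $[-\eta_i,\eta_i]^q$. Define $K$ by requiring, for all continuous $F$,
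$$\int KF=\sum_{i=0}^JE_i\int W_i(\theta)\,(QF)(\theta,0)\,d\theta. \tag{11}$$

*Norms.* Each word $\pi$ of $Q$ has positive degree. So the map $(\theta,y)\mapsto(\theta,0)\pi$ is injective, with Jacobian bounded above and away from zero. Thus (11) defines a function $K$, and it has the required support if $\ell_*$ is small. Further, $\|K\|_1\le C(J+1)$ and
$$\|K\|_2\le C\sum_i\big(\delta\ell_i^{p-1}\eta_i^q\big)^{-1/2}=C\delta^{-(1+q)/2}\sum_i\varpi_i^{-q/(2s)}\ell_i^{-\upsilon/2},$$
where $\upsilon=(p+q/s)-(1+q)$. There are three cases.

- If $\upsilon>0$, use $\varpi_i\ge(1+i)^{-2}$. The last sum is $O(\delta^{-\upsilon/2})$.
- If $\upsilon<0$, use $\varpi_i\ge(1+J-i)^{-2}$. The sum is $O(1)$.
- If $\upsilon=0$, the sum is $O(J^{1+q/s})$.

*Bias.* By symmetry, let $F$ be adapted to $P$. By (H4) and (11),
$$F(0)-\int KF=O(\delta^s)+\sum_iE_i\int W_i(\theta)\big((1-Q)F\big)(\theta,0)\,d\theta .$$
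Apply (10). Then use the second bound of lemma 5 for $i<J$, and the first for $i=J$, where $\ell_J\ge\ell_*/2$. The sum is at most
$$C\sum_i\big(\ell_i^{s-1}\eta_i^s+\eta_i^{N+1}\big)\le C\delta^s\sum_i\varpi_i+C(J+1)\delta^{s+1/s}\le C\delta^s .\qquad\square$$

### A.6 Proof of Theorem 2

Each step uses at most $n^{C_1}$ weights, for a constant $C_1$. With probability $1-O(1/n)$, lemma 1 therefore applies in all steps. On that event I show by induction that
$$|\tilde a_l-a|\le C\delta_l^s\quad\text{on }[-b_l,b_l]^d. \tag{12}$$
For $l=0$ this holds with $\delta_0=1$. Consider step $l\ge1$ and write $\delta=\delta_l$.

By lemma 6 and $d_j\le d^*$, every weight used in the step satisfies $\|K\|_1\le C\log n$ and $\|K\|_2^2\le C\delta^{-d^*}(\log n)^{\iota-1}$. It is supported in $[-b_{l-1},b_{l-1}]^d$. Since $\delta^s\ge\epsilon_n$ and $\delta_{l-1}^s\le n^{\nu/2}\delta^s$, lemma 1 gives
$$\Big|\hat\mu(K)-\int Ka\Big|\le C\delta^s. \tag{13}$$
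In part (a), (13) and (H4) yield $\|\hat G_j-G_j\|_\infty\le C\delta^s$.

In part (b), fix the vector $z'$ of private regressors and measure $w$ from $w_*$. In the local coordinates, $a$ becomes
$$F_{z'}(\theta,w)=m\big(\gamma_{1,z'}(\theta_1,w),\dots,\gamma_{p,z'}(\theta_p,w)\big),$$
with the representation of definition 2. The first $d_0$ inner functions are translations. The others are the $g^j$, written as functions of $\hat G_j$ and $z^j$. By (H1) all are bounded in $C^s$, and their derivatives in the corresponding coordinate of $\theta$ are bounded away from zero.

The other indices depend on $x^j$ only through shared regressors. So, for fixed $w$, $G_j$ is a function of $g^j$ with derivative at least $1/L$. At two points with the same $w$ and the same $\hat G_j$, the values of $g^j$ therefore differ by at most $2L\|\hat G_j-G_j\|_\infty$. Hence, for every inner function,
$$|\gamma_{j,z'}-\gamma_{j,z'_*}|\le C\delta^s,\qquad\text{and}\qquad|F_{z'}(0)-a(x_*)|\le C\delta^s .$$

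Let $P^\circ$ be the Taylor polynomial of $(\gamma_{j,z_*'})_j$ at zero, with coefficients rounded to $\delta\mathbb Z$. If $L_1$ is large enough, $P^\circ$ is a chart and every $F_{z'}$ is $\delta$–adapted to it.

Denote the quantity inside (4) by $\hat\mu_{P,P'}$. Apply lemma 6 for each $z'$, average over $z'$, and use (13). This gives $|\hat\mu_{P,P'}-a(x_*)|\le C\delta^s$ whenever $P=P^\circ$ or $P'=P^\circ$. Therefore
$$a(x_*)-C\delta^s\le\min_P\hat\mu_{P,P^\circ}\le\min_P\max_{P'}\hat\mu_{P,P'}\le\max_{P'}\hat\mu_{P^\circ,P'}\le a(x_*)+C\delta^s .$$
Truncation does not increase the error, and extension from the grid adds $O(1/n)$. This proves (12).

Finally, $b_M=1/2$ and $\delta_M^s=\epsilon_n$. The error never exceeds $2L$, so the exceptional event contributes $O(1/n)$ to the risk. □

### A.7 Proof of Theorem 3

In any dimension, let $\Psi\ge0$ be smooth and supported in $\{|\cdot|\le1\}$, with $\Psi(0)=1$ and $\Psi<1$ elsewhere. Let $c_0>0$ be a small constant. Let the center $\xi$ range over the lattice of mesh $3\delta^{1/s}$ in $\{|\xi|\le1/2\}$, in the appropriate dimension. There are at least $c\delta^{-1/s}$ centers, and one of them is zero.

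Start from $m=\sum_ju_j$ and $g^j=t_j$. For each exponent $e$ below I define a base function $a^\circ$ and alternatives $a_\xi$.

1. For $e=d_j$, let $a^\circ=\sum_jt_j$. To obtain $a_\xi$, add $c_0\delta^s\Psi\big((x^j-\xi)/\delta\big)$ to $g^j$.
2. For $e=p$, use the same $a^\circ$ and add $c_0\delta^s\Psi\big((v-\xi)/\delta\big)$ to $m$.
3. For $e=p+q_*/s$ with $q_*\ge1$, label the groups so that $|S_1\cap S_2|=q_*$, and let $\bar w$ collect these regressors. For both $a^\circ$ and $a_\xi$ use
$$m=\sum_ju_j+c_0\delta^s\Psi(v/\delta).$$
For $a^\circ$ keep $g^j=t_j$. For $a_\xi$, add $c_0\delta\,\Psi\big((\bar w-\xi)/\delta^{1/s}\big)$ to $g^1$ and subtract it from $g^2$.

Every perturbation has $C^s$ norm $O(c_0)$, so all these functions belong to $\mathcal A$.

In case 3 the two changes cancel in $\sum_ju_j$ and only displace the bump in $m$. So $a_\xi-a^\circ$ is $O(\delta^s)$, and it vanishes unless $|(x^0,t)|\le2\delta$ and $|\bar w-\xi|\le\delta^{1/s}$. At $(x^0,t)=0$, $\bar w=\xi$, the argument of the bump moves from zero to a fixed nonzero vector, so $|a_\xi-a^\circ|\ge c\delta^s$ there.

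In all three cases, therefore, the differences $a_\xi-a^\circ$ have disjoint supports, each of measure $O(\delta^e)$. Each is $O(\delta^s)$ and reaches $c\delta^s$ in absolute value on $\{|x|\le1/2\}$, at the origin when $\xi=0$. The Kullback–Leibler divergence between the sample distributions under $a_\xi$ and $a^\circ$ is
$$\frac n2\int(a_\xi-a^\circ)^2f\le Cn\delta^{2s+e}.$$

With $\delta^{2s+e}=1/n$ the divergence is bounded. The two-point bound (Tsybakov, 2009, theorem 2.2), applied with $\xi=0$, then gives pointwise risk at least $c\delta^s$.

With $\delta^{2s+e}=c_1\log n/n$ and $c_1$ small, the divergence is at most one tenth of the logarithm of the number of centers. The hypotheses are $c\delta^s$–separated in the supremum norm, so theorem 2.5 of Tsybakov (2009) gives uniform risk at least $c\delta^s$.

The largest of the exponents $e$ is $d_*$, which proves both bounds. □
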